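# Solving Monotone Linear Complementarity Problems to Moderate Accuracy with Fewer than √n Linear Systems, from a Dominating Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an infeasible path-following algorithm for monotone linear complementarity problems in $n$ variables, assuming only that the starting point $(\xi_xe,\xi_ye)$ dominates some solution. One variant brings the residual and the mean violation of the sign and complementarity conditions to relative size $\epsilon$. It needs $O(\epsilon^{-1/2})$ linear solves and $O(\ln(2/\epsilon))$ factorizations, independently of $n$ and of the matrix. A second variant keeps the iterates strictly positive and reduces the residual and the complementarity gap by the factor $\epsilon$ in $O((n/\epsilon)^{1/3}\ln^4(2n/\epsilon))$ solves. Both bounds are deterministic and hold in the worst case. For fixed $c>0$, they are polynomially smaller than $\sqrt n$ when $\epsilon\ge n^{-1+c}$ and $\epsilon\ge n^{-1/2+c}$, respectively. We obtain no improvement for $\epsilon\le 1/n$.

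## 1 Introduction

Let $M$ be an $n\times n$ positive semidefinite matrix, not necessarily symmetric, and let $h\in\mathbb R^n$. The monotone linear complementarity problem asks for $(x,y)$ satisfying

$$y=Mx+h,\qquad (x,y)\ge 0,\qquad x^Ty=0. \tag{1}$$

Infeasible-interior-point methods usually start from

$$(x^0,y^0)=(\xi_xe,\xi_ye),\qquad \xi_x,\xi_y>0, \tag{2}$$

where $e$ is the vector of ones. They then reduce the gap $x^Ty$ and the residual $r(x,y)=y-Mx-h$ together.

For large enough $\xi_x$ and $\xi_y$, the algorithm of Wright [19], which builds on that of Zhang [20], reduces both quantities by a factor $\epsilon$ in $O(n^2\ln(1/\epsilon))$ iterations. It has Q-order 2 if a strictly complementary solution exists. Potra [16] lowered the factor $n^2$ to $n$, and Potra and Stoer [17] combined this bound with high-order convergence on degenerate problems. Embedding (1) in a larger problem lowers the factor to $\sqrt n$; see Kojima, Mizuno, and Yoshise [10] and Andersen and Ye [1].

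As far as we know, $\sqrt n$ times a logarithm is still the best published interior-point bound on the number of linear solves for general monotone problems. Ma, Végh, and Vladu [11] improve the dependence on the handicap of a sufficient matrix but retain $\sqrt n$ in the monotone case. Jiang, Kyng, and Zöcklein [7] improve a different measure, the arithmetic cost of linear programming, by working with an explicitly computed projection matrix. Splitting methods of Douglas–Rachford type have bounds that do not involve $n$, but these are of order $1/\epsilon$; see, for example, He and Yuan [6].

We improve on both $\sqrt n$ and $1/\epsilon$ over a polynomial range of accuracies, under the following assumption.

**Assumption 1** *Problem (1) has a solution with $x^*\le\xi_xe$ and $y^*\le\xi_ye$.*

This is stronger than the 1-norm condition on the solution in [19, Theorem 4.6]. On the other hand, we need neither strict complementarity, nor strict feasibility, nor any bound on $M$ or $h$. Dividing $x$ by $\xi_x$ and $y$ by $\xi_y$ preserves monotonicity, so **we take $\xi_x=\xi_y=1$ from now on**. All accuracies are thus relative to the starting point.

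Our algorithm has two variants. Each produces a pair whose residual is $\nu\, r(e,e)$ for some $0<\nu\le\epsilon$.

- Variant A (Theorem 4.2) achieves
$$E(x,y):=\frac1n\sum_{i=1}^n\big(|x_iy_i|+(x_i)_-+(y_i)_-\big)\le\epsilon \tag{3}$$
with $O(\epsilon^{-1/2})$ solves, where $t_-=\max(-t,0)$. Its error after $K$ solves is therefore $O(1/K^2)$, with an absolute constant. At $\epsilon=n^{-1/2}$, where both earlier bounds are at least $\sqrt n$, it needs $O(n^{1/4})$ solves.
- Variant B (Theorem 6.2) meets the stricter criterion used in [19], namely $(x,y)>0$ and $x^Ty/n\le\epsilon$. It needs $O((n/\epsilon)^{1/3}\ln^4(2n/\epsilon))$ solves.

Neither bound is polynomial in $\ln(1/\epsilon)$, and we claim no gain for exact solution or for the local convergence rate. Running either variant in alternation with one of the earlier methods preserves the guarantees of both, at twice the cost.

The closest earlier results concern special problems. For unit-capacity flows, Mądry [12] exploited a priori bounds on the solution to break the square-root barrier. Kathuria, Liu, and Sidford [8] obtained a tradeoff like that of Variant A for those problems, using an oracle for nonquadratic flow problems in place of linear solves. For $\ell_\infty$ regression, Ene and Vladu [5] and Carmon et al. [4] obtained bounds with leading term $n^{1/3}\epsilon^{-2/3}$. Corollary 6.3 lowers this to $n^{1/3}\epsilon^{-1/3}$, up to logarithms.

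Our main idea is the choice of norm. It is classical that a point $p$ near the central path satisfies $\sum_iw_i^*/p_i=O(n)$, where $w^*=(x^*,y^*)$; see [18, 7]. Assumption 1 gives $(w_i^*)^2\le w_i^*$, so $w^*$ has length $O(\sqrt n)$ in the norm $(\sum_iu_i^2/p_i)^{1/2}$. This norm lies halfway between the Euclidean norm and the usual interior-point norm $(\sum_iu_i^2/p_i^2)^{1/2}$. In it, a suitably regularized barrier problem at accuracy $\nu$ has condition number $O(1/\nu)$. An approximate minimizer of that problem supplies the scaling for accuracy $\nu/2$.

Section 2 states the algorithm, and Section 3 analyzes its outer iteration. The complexity of Variant A is derived in Section 4. Section 5 describes the Newton-type step of Variant B, whose complexity is derived in Section 6.

We write $m=2n$ and $w=(x,y)\in\mathbb R^m$. The Euclidean norm is $\|\cdot\|$. The operations $t_+=\max(t,0)$, $t_-$, and $\min$ act componentwise on vectors. A *solve* is the solution of a linear system whose matrix has the positive definite form

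$$D_1+M^TD_2M+c\,(M+M^T), \tag{4}$$

with $D_1,D_2$ positive diagonal and $c\ge0$. This is the form of the Newton matrix of a barrier method for minimizing $x^Ty$ subject to the other conditions in (1). Apart from forming and factoring these matrices, each solve comes with $O(1)$ products by $M$ and $M^T$ and $O(n)$ scalar operations. We assume exact real arithmetic, including elementary functions.

## 2 The Algorithm

Define

$$\mathcal A=\{(x,y)\mid y=Mx+h\},\qquad \mathcal L=\{(x,y)\mid y=Mx\},\qquad q(w)=x^Ty.$$

The function $q$ is convex on $\mathcal A$. Fix $w^*=(x^*,y^*)$ as in Assumption 1 and put $w^\sharp=(y^*,x^*)$. Both vectors lie in $[0,1]^m$. The inequality $(x-x^*)^T(y-y^*)\ge0$ gives

$$q(w)\ge (w^\sharp)^Tw\qquad\text{for all } w\in\mathcal A. \tag{5}$$

Iteration $k$ works with a parameter $\nu=\nu_k=2^{-k}$ and a scaling vector $p=p^k\in[\nu/2,1]^m$. Let $\|u\|_p^2=\sum_iu_i^2/p_i$. We approximately minimize over $\mathcal A$ the function

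$$f(w)=\frac{g(w)}{\nu}+\frac{\|w\|_p^2}{50}+\sum_{i=1}^m\psi_i(w_i),\qquad \psi_i(t)=-\int_0^t\lambda_i(\omega)\,d\omega. \tag{6}$$

The variants differ in the choice of $g$ and $\lambda_i$.

**Variant A:**

$$g(w)=q(w)+\|(w-e)_+\|^2,\qquad 
\lambda_i(t)=\begin{cases}1/(p_i+t), & t\ge0,\\ (1+32\,t_-/\nu)/p_i, & t<0.\end{cases}$$

Here $\psi_i$ is a shifted logarithmic barrier with a quadratic continuation, of the kind used by Polyak [15] and Ben-Tal and Zibulevsky [2].

**Variant B:**

$$g(w)=q(w),\qquad \lambda_i(t)=\phi(t/p_i)/p_i,\qquad \kappa=8\ln(1+4m/\nu),$$

where

$$\phi(z)=\int_0^\kappa \exp(-\omega z)\,d\omega\qquad\text{for } z\ge-1/8,$$

and $\phi$ is continued by its tangent line for $z<-1/8$.

In both variants $\lambda_i$ is positive, continuous, and decreasing. Hence $f$ is continuously differentiable and strongly convex on $\mathcal A$. We call $\hat w\in\mathcal A$ *acceptable* if

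$$|\nabla f(\hat w)^Tu|\le \tfrac15\sqrt m\,\|u\|_p\qquad\text{for all }u\in\mathcal L. \tag{7}$$

In particular, the minimizer $w^\circ$ of $f$ on $\mathcal A$ is acceptable.

The algorithm generates iterates $s^k=(x^k,y^k)$ as follows.

> **Given** $s^0=p^0=e\in\mathbb R^m$ and $\nu_0=1$;
>
> **for** $k=0,1,2,\dots$
>
> > Form $f$ from $\nu_k$ and $p^k$, and find an acceptable point $\hat w^k$;
> >
> > $s^{k+1}\leftarrow \alpha_k\hat w^k+\frac14s^k+\frac14\nu_ke$, where $\alpha_k=(3-\nu_k)/4$;
> >
> > $p^{k+1}\leftarrow\min\big(e,\ \frac12\hat w^k_++\frac18p^k+\frac14\nu_ke\big)$;
> >
> > $\nu_{k+1}\leftarrow\nu_k/2$;
>
> **end for.**

Procedures for finding $\hat w^k$ are given in Sections 4 and 6. Note that $\alpha_k\in[1/2,3/4]$ and that the coefficients defining $s^{k+1}$ sum to one. Since $r$ is affine and vanishes on $\mathcal A$, induction gives

$$r(s^k)=\nu_k\,r(s^0),\qquad \tfrac12\nu_ke\le p^k\le e. \tag{8}$$

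## 3 Technical Results

The results of this section hold for any choice of acceptable points. We omit the index $k$ where no confusion can arise. The first lemma collects the properties of the barrier that we need.

**Lemma 3.1** *Let $\rho_i(t)=1-t\lambda_i(t)$. In both variants, for all real $t$,*

$$\lambda_i(t)\ge\frac1{p_i+t_+},\qquad (t_--p_i/8)_+\le\frac{\nu}{16}\rho_i(t). \tag{9}$$

*In particular, $\rho_i\ge0$. In Variant A we also have $t_-^2\le\nu\rho_i(t)/32$. In Variant B we also have $\rho_i(t)\ge4m$ whenever $t\le-p_i/8$.*

*Proof.* Consider Variant A. The bound on $\lambda_i$ is immediate. For $t\ge0$ we have $\rho_i(t)=p_i/(p_i+t)>0$, and for $t<0$ we have $\rho_i(t)\ge32t_-^2/(\nu p_i)$. The remaining claims follow from $p_i\le1$ and

$$\frac{2t_-^2}{p_i}-\Big(t_--\frac{p_i}8\Big)=\frac2{p_i}\Big(t_--\frac{p_i}4\Big)^2\ge0.$$

For Variant B, put $z=t/p_i$ and note that $\kappa\ge1$. If $z>0$, then

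$$\phi(z)=\frac{1-\exp(-\kappa z)}{z}\ge\frac{\kappa}{1+\kappa z}\ge\frac1{1+z}.$$

If $z\le0$, then $\phi(z)\ge\kappa\ge1$. This proves the bound on $\lambda_i$. For $z\ge-1/8$ we have $\rho_i(t)=\exp(-\kappa z)>0$. For $z\le-1/8$,

$$\rho_i(t)\ge|z|\,\phi(-1/8)=8|z|\big(\exp(\kappa/8)-1\big)=32m|z|/\nu.$$

The last expression is at least $4m$, and it is at least $16t_-/\nu$ because $t_-\le|z|$. ∎

We measure the amount by which the iterate falls below the scaling vector by

$$b^k=(p^k-s^k)_+.$$

The analysis rests on the three inequalities

$$\sum_{i=1}^m\frac{w_i^*}{p^k_i}\le25m,\qquad (w^\sharp)^Ts^k\le7m\nu_k,\qquad \|b^k\|_1\le m\nu_k. \tag{10}$$

Since $0\le w^*\le e$, the first of them implies

$$\|w^*\|_p^2\le25m. \tag{11}$$

**Lemma 3.2** *If (10) holds at iteration $k$, then every acceptable point $\hat w$ at that iteration satisfies*

$$g(\hat w)\le2m\nu_k,\qquad \|\hat w\|_p^2\le150m,\qquad \sum_i\lambda_i(\hat w_i)w_i^*\le3m,\qquad \sum_i\rho_i(\hat w_i)\le3.2m. \tag{12}$$

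*Proof.* Denote the two sums in (12) by $S_\lambda$ and $S_\rho$. Both are nonnegative. Let $u=w^*-\hat w\in\mathcal L$. From (7) and the arithmetic-geometric mean inequality,

$$\nabla f(\hat w)^Tu\ge-\frac{\|u\|_p^2}{50}-\frac m2.$$

On the other hand, $g$ is convex on $\mathcal A$ and $g(w^*)=0$. Treating the three terms of (6) in turn, we obtain

$$\nabla f(\hat w)^Tu\le-\frac{g(\hat w)}\nu+\frac{\|w^*\|_p^2-\|\hat w\|_p^2-\|u\|_p^2}{50}+(m-S_\rho-S_\lambda).$$

Together with (11), these inequalities yield

$$\frac{g(\hat w)}\nu+\frac{\|\hat w\|_p^2}{50}+S_\lambda+S_\rho\le2m. \tag{13}$$

This proves the first claim.

For the other claims we need a lower bound on $g(\hat w)$. Since $p\le s+b$ and $0\le w^\sharp\le e$, we have from (10) that $(w^\sharp)^Tp\le8m\nu$. Hence (5) and (9) give

$$g(\hat w)\ge-(w^\sharp)^T\hat w_-\ge-\tfrac18(w^\sharp)^Tp-\|(\hat w_--p/8)_+\|_1\ge-m\nu-\frac\nu{16}S_\rho.$$

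Substitution in (13) gives $\|\hat w\|_p^2/50+S_\lambda+\frac{15}{16}S_\rho\le3m$, which proves the rest. ∎

**Lemma 3.3** *The inequalities (10) hold for all $k\ge0$. Moreover, $\|b^k\|^2\le m\nu_k$ in Variant A, and $b^k=0$ in Variant B.*

*Proof.* All claims are clear for $k=0$. Suppose that they hold at iteration $k$, so that (12) is available for $\hat w=\hat w^k$.

We have $p_i^{k+1}\ge\min\big(1,((\hat w_i)_++p_i)/8\big)$, so (9) gives $1/p_i^{k+1}\le1+8\lambda_i(\hat w_i)$. Therefore

$$\sum_iw_i^*/p_i^{k+1}\le m+8\cdot3m=25m.$$

Next, (5) and (12) give $(w^\sharp)^T\hat w\le2m\nu$, and so

$$(w^\sharp)^Ts^{k+1}\le\big(\tfrac34\cdot2+\tfrac74+\tfrac14\big)m\nu=7m\nu_{k+1}.$$

Finally, since $1/2\le\alpha_k\le1$,

$$p^{k+1}-s^{k+1}\le\tfrac12\hat w_+-\alpha_k\hat w+\tfrac18p-\tfrac14s\le(\hat w_--\tfrac18p)+\tfrac14(p-s).$$

It follows that

$$b^{k+1}\le(\hat w_--p/8)_++\tfrac14b^k. \tag{14}$$

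By (9) and (12), $\|b^{k+1}\|_1\le(0.2+0.25)m\nu\le m\nu_{k+1}$.

In Variant A, Lemma 3.1 and (12) give $\|\hat w_-\|^2\le0.1m\nu$. Then (14) implies

$$\|b^{k+1}\|\le(\sqrt{0.1}+0.25)\sqrt{m\nu}\le\sqrt{m\nu_{k+1}}.$$

In Variant B, every $\rho_i(\hat w_i)$ is less than $4m$, so $\hat w>-p/8$ by Lemma 3.1. Then (14) gives $b^{k+1}=0$. ∎

We can now bound the error of the iterates.

**Theorem 3.4** *For all $k\ge1$, Variant A satisfies $E(x^k,y^k)\le48\nu_k$. Variant B satisfies $(x^k,y^k)>0$ and $(x^k)^Ty^k/n\le40\nu_k$.*

*Proof.* Unrolling the recurrence for $s^k$, we find that

$$s^k=\nu_ke+(1-\nu_k)\bar w,\qquad (1-\nu_k)\bar w=\sum_{j=0}^{k-1}\alpha_j4^{\,j+1-k}\,\hat w^j, \tag{15}$$

where $\bar w\in\mathcal A$ is a convex combination of $\hat w^0,\dots,\hat w^{k-1}$. Convexity and (12) give

$$(1-\nu_k)g(\bar w)\le\sum_{j=0}^{k-1}\tfrac34\,4^{\,j+1-k}\cdot2m\,2^{-j}\le6m\nu_k.$$

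Since $p^j\le e$, we also have $\|\hat w^j\|^2\le150m$ for each $j$, and hence $e^T\bar w\le13m$. Expanding $q(s^k)$, and using $s^k-e=(1-\nu_k)(\bar w-e)$ in Variant A, we obtain

$$g(s^k)=(1-\nu_k)^2g(\bar w)+\nu_k(1-\nu_k)e^T\bar w+n\nu_k^2\le20m\nu_k. \tag{16}$$

In Variant B we have $g=q$, and $s^k\ge p^k>0$ by Lemma 3.3. This proves the second assertion.

For Variant A, note that all real $a$ and $c$ satisfy

$$|ac|=ac+2a_+c_-+2a_-c_+,\qquad 2a_+c_-\le2c_-+c_-^2+(a-1)_+^2.$$

Apply these relations to each pair $(x_i^k,y_i^k)$ and use $s^k_-\le b^k$. By (16) and Lemma 3.3,

$$nE(x^k,y^k)\le g(s^k)+3\|b^k\|_1+\|b^k\|^2\le24m\nu_k=48n\nu_k.\qquad∎$$

Both inner procedures start from the point $u^0$ that minimizes $\|\cdot\|_p$ on $\mathcal A$, which costs one solve. We have $\|u^0\|_p\le\|w^*\|_p$. Using (11), and applying (12) to the acceptable point $w^\circ$, we obtain

$$\|u^0-w^\circ\|_p\le(5+\sqrt{150})\sqrt m\le18\sqrt m. \tag{17}$$

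## 4 Dimension-Free Complexity

Given an inner product on $\mathcal L$, we write $\operatorname{grad}f(w)\in\mathcal L$ for the corresponding gradient of the restriction of $f$ to $\mathcal A$. In this section we treat Variant A and use the inner product of $\|\cdot\|_p$.

Let $P_x$ and $P_y$ be the diagonal matrices formed from the two halves of $p$. Then $\operatorname{grad}f=(d,Md)$, where

$$(P_x^{-1}+M^TP_y^{-1}M)\,d=\nabla_xf+M^T\nabla_yf. \tag{18}$$

The matrix in (18) is fixed during iteration $k$, and it is also the matrix needed to compute $u^0$.

We use two published results. Let $F$ be a convex function on a Euclidean space, with an $L$-Lipschitz gradient and a minimizer $w^\circ$.

- Nesterov's fast gradient method [14, Theorem 2.2.2], started at $u$, uses $N$ gradients to find $u'$ with $F(u')-F(w^\circ)\le4L\|u-w^\circ\|^2/N^2$.
- The method OGM-G of Kim and Fessler [9], started at $u'$, uses $N$ gradients to find $u''$ with $\|\nabla F(u'')\|^2\le4L(F(u')-F(w^\circ))/N^2$.

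Running them in succession, a known device, gives

$$\|\nabla F(u'')\|\le4L\|u-w^\circ\|/N^2. \tag{19}$$

**Lemma 4.1** *In Variant A, an acceptable point at iteration $k$ can be found with one factorization and at most $231\nu_k^{-1/2}$ solves.*

*Proof.* We bound the curvature of each term of $f$ relative to $\|\cdot\|_p^2$. Since $\|u\|\le\|u\|_p$, the terms $q/\nu$ and $\|(w-e)_+\|^2/\nu$ contribute at most $1/\nu$ and $2/\nu$. The regularization term contributes $1/25$. By (8), the Lipschitz constant of $\lambda_i$ is

$$\max\Big(\frac1{p_i^2},\frac{32}{\nu p_i}\Big)=\frac{32}{\nu p_i},$$

so the barrier contributes at most $32/\nu$. Hence $\operatorname{grad}f$ is Lipschitz with constant $L=36/\nu$.

Take $N=\lceil114\nu^{-1/2}\rceil$ and start from $u^0$. By (17) and (19), the final point satisfies

$$\|\operatorname{grad}f\|_p\le\frac{4\cdot36\cdot18}{114^2}\sqrt m\le\tfrac15\sqrt m,$$

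which is (7). The number of solves is $2N+1\le231\nu^{-1/2}$. ∎

**Theorem 4.2** *Suppose that Assumption 1 holds, and let $\epsilon\in(0,1]$ and $k=\lceil\log_2(48/\epsilon)\rceil$. Variant A finds a pair with*

$$r(x^k,y^k)=\nu_k\,r(x^0,y^0),\qquad\nu_k\le\epsilon,\qquad E(x^k,y^k)\le\epsilon,$$

*using $k$ factorizations and at most $5500\,\epsilon^{-1/2}$ solves.*

*Proof.* The accuracy follows from (8) and Theorem 3.4. Since $2^k\le96/\epsilon$, Lemma 4.1 bounds the number of solves by

$$231\sum_{j=0}^{k-1}2^{j/2}\le\frac{231}{\sqrt2-1}\sqrt{96/\epsilon}\le5500\,\epsilon^{-1/2}.\qquad∎$$

## 5 A Proximal Newton Step

The barrier of Variant B is too steep for a gradient method, but its curvature changes slowly. In this section and the next, we treat Variant B and equip $\mathcal L$ with the norm

$$|u|=\kappa\Big(\sum_iu_i^2/p_i^2\Big)^{1/2}.$$

The inner product $\langle\cdot,\cdot\rangle$, gradients, and Hessians now refer to this norm. By (8) and (17),

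$$\|u\|\le\|u\|_p\le|u|\le\kappa\sqrt{2/\nu}\,\|u\|_p,\qquad |u^0-w^\circ|\le R:=26\kappa\sqrt{m/\nu}. \tag{20}$$

The definition of $\phi$ gives

$$\psi_i''(t)=\frac1{p_i^2}\int_0^\kappa\omega\exp\big(-\omega\max(t/p_i,-1/8)\big)\,d\omega.$$

We draw two conclusions. First, $\ln\psi_i''$ is Lipschitz with constant $\kappa/p_i$. Second, $\psi_i''\le\kappa^2(1+4m/\nu)/(2p_i^2)$. Adding the contributions $1/\nu$ and $1/25$ of the quadratic terms, we see that the Hessian of $f$ is bounded by

$$L:=4m/\nu. \tag{21}$$

The next lemma computes an approximate proximal step, shortening it if necessary so that it stays where the Hessian is nearly constant. Carmon et al. [4] use Hessian stability in the same way.

**Lemma 5.1** *Given $v\in\mathcal A$ and $\sigma>0$, we can find $\gamma\in(0,1]$ and $\delta\in\mathcal L$ such that*

$$|\gamma\sigma\operatorname{grad}f(v+\delta)+\delta|\le\tfrac12|\delta|,\qquad|\delta|\le1, \tag{22}$$

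*and either $\gamma=1$ or $|\delta|\ge1/4$. The number of solves is*

$$O\big(\ln(2+\sigma L)\,\ln(2+\sigma|\operatorname{grad}f(v)|)\big).$$

*Proof.* Let $\tilde\psi_i$ agree with $\psi_i$ on the interval $|t-v_i|\le p_i/\kappa$. Continue it on each side as a $C^2$ function with constant second derivative. Let $\tilde f$ be the resulting modification of $f$, and let $H$ be the Hessian of $f$ at $v$. At every point, the Hessian of $\tilde f$ lies between $H/3$ and $3H$ and is bounded by $L$. The gradients of $f$ and $\tilde f$ agree at $v+\delta$ whenever $|\delta|\le1$.

For a trial value $\gamma$, let $\bar\delta_\gamma$ minimize

$$F(\delta)=\gamma\sigma\tilde f(v+\delta)+\tfrac12|\delta|^2$$

on $\mathcal L$. Put $B=I+\gamma\sigma H$ and $\Lambda=1+\sigma L$. Starting from $\delta=0$, iterate

$$\delta\leftarrow\delta-\tfrac13B^{-1}\operatorname{grad}F(\delta).$$

Each step is one solve with a matrix of the form (4).

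The Hessian of $F$ lies between $B/3$ and $3B$, so each step contracts $\delta-\bar\delta_\gamma$ by the factor $8/9$ in the norm defined by $B$. Since $I\preceq B\preceq\Lambda I$, after $O(\ln(2\Lambda))$ steps we have $|\delta-\bar\delta_\gamma|\le|\bar\delta_\gamma|/(4\Lambda)$. As $\operatorname{grad}F$ is $\Lambda$-Lipschitz, it follows that

$$\tfrac34|\bar\delta_\gamma|\le|\delta|\le\tfrac54|\bar\delta_\gamma|,\qquad|\operatorname{grad}F(\delta)|\le\tfrac14|\bar\delta_\gamma|\le\tfrac12|\delta|. \tag{23}$$

We try $\gamma=1,1/2,1/4,\dots$ and stop as soon as the computed $\delta$ satisfies $|\delta|\le1$. Then (22) follows from (23). Strong convexity gives $|\bar\delta_\gamma|\le\gamma\sigma|\operatorname{grad}f(v)|$, which bounds the number of trials as claimed.

Suppose that we stop with $\gamma<1$. The value $2\gamma$ was rejected, so $|\bar\delta_{2\gamma}|>4/5$ by (23). Since $\operatorname{grad}\tilde f(v+\bar\delta_\gamma)=-\bar\delta_\gamma/(\gamma\sigma)$, monotonicity of the gradient gives

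$$\langle\bar\delta_\gamma-\tfrac12\bar\delta_{2\gamma},\ \bar\delta_{2\gamma}-\bar\delta_\gamma\rangle\ge0.$$

By the Cauchy–Schwarz inequality,

$$(|\bar\delta_{2\gamma}|-|\bar\delta_\gamma|)(|\bar\delta_{2\gamma}|-2|\bar\delta_\gamma|)\le0.$$

Hence $|\bar\delta_\gamma|\ge|\bar\delta_{2\gamma}|/2>2/5$, and (23) gives $|\delta|>3/10$. ∎

## 6 Complexity with Strictly Positive Iterates

We combine the steps of Lemma 5.1 by the acceleration scheme of Monteiro and Svaiter [13], with the momentum damping of Carmon et al. [3]. A count of order $R^{2/3}$ for steps of bounded length is known from [4]. We include a short proof of the version that we need.

Set $T=\lceil R^{2/3}\rceil$ and $\eta=\nu^2/(400\kappa^2)$.

> **Inner procedure for Variant B:** Set $u=z=u^0$ and $A=1/L$;
>
> **while** $A<R^2/\eta$
>
> > Set $A'=AT/(T-1)$, $\ a=A'/T$, $\ \sigma=A'/T^2$, and $v=(Au+az)/A'$;
> >
> > Obtain $(\gamma,\delta)$ from Lemma 5.1, and set $G=\operatorname{grad}f(v+\delta)$;
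> >
> > $A^+\leftarrow(1-\gamma)A+\gamma A'$;
> >
> > $u\leftarrow\big((1-\gamma)Au+\gamma A'(v+\delta)\big)/A^+$;
> >
> > $z\leftarrow z-\gamma aG$, $\quad A\leftarrow A^+$;
>
> **end while**; return $u$.

**Lemma 6.1** *At iteration $k$ of Variant B, the inner procedure returns an acceptable point after $O\big((m/\nu_k)^{1/3}\ln^4(2m/\nu_k)\big)$ solves.*

*Proof.* Let $f^\circ=f(w^\circ)$ and

$$\Phi=A\,(f(u)-f^\circ)+\tfrac12|z-w^\circ|^2.$$

Initially $\Phi\le R^2$, by (20) and (21). Note that $A'=A+a=T^2\sigma$ and $a=T\sigma$. Using convexity of $f$ and then (22), we bound the change of $\Phi$ in one pass:

$$\begin{aligned}
\Phi^+-\Phi&\le\gamma A\big(f(v+\delta)-f(u)\big)+\gamma a\big(f(v+\delta)-f^\circ\big)-\gamma a\langle G,z-w^\circ\rangle+\tfrac12\gamma^2a^2|G|^2\\
&\le\gamma\langle G,\ A'(v+\delta)-Au-az\rangle+\tfrac12\gamma^2a^2|G|^2\\
&=\tfrac12T^2\big(|\gamma\sigma G+\delta|^2-|\delta|^2\big)\\
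&\le-\tfrac38T^2|\delta|^2.
\end{aligned}$$

Thus $0\le\Phi\le R^2$ throughout.

A pass with $\gamma<1$ has $|\delta|\ge1/4$, so there are at most $43R^2/T^2\le43T$ such passes. A pass with $\gamma=1$ multiplies $A$ by $T/(T-1)$, and $A$ never decreases. There are therefore at most $1+T\ln(LR^2/\eta)$ passes of this second kind. With $\ell=\ln(2m/\nu)$, the total number of passes is $O(T\ell)$.

On termination, $f(u)-f^\circ\le R^2/A\le\eta$. Hence

$$|\operatorname{grad}f(u)|^2\le2L\eta=\frac{m\nu}{50\kappa^2}.$$

By (20), every $d\in\mathcal L$ satisfies

$$|\nabla f(u)^Td|\le|\operatorname{grad}f(u)|\,\kappa\sqrt{2/\nu}\,\|d\|_p\le\tfrac15\sqrt m\,\|d\|_p,$$

so $u$ is acceptable.

It remains to bound the cost of a pass. We always have $\sigma\le2R^2/\eta$ and $|z-w^\circ|\le\sqrt2R$. Since $|\delta|\le1$, induction shows that after $j$ passes, $u$ and the next $v$ lie within distance $\sqrt2R+j$ of $w^\circ$. Thus $|\operatorname{grad}f(v)|\le L(\sqrt2R+j)$. Both logarithms in Lemma 5.1 are therefore $O(\ell)$, and the procedure uses $O(T\ell^3)$ solves. The result follows from $T=O((m/\nu)^{1/3}\ell^{2/3})$. ∎

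**Theorem 6.2** *Suppose that Assumption 1 holds, and let $\epsilon\in(0,1]$ and $k=\lceil\log_2(40/\epsilon)\rceil$. All iterates $(x^j,y^j)$ of Variant B are strictly positive, and*

$$r(x^k,y^k)=\nu_k\,r(x^0,y^0),\qquad\nu_k\le\epsilon,\qquad (x^k)^Ty^k\le\epsilon\,(x^0)^Ty^0.$$

*The first $k$ iterations use $O\big((n/\epsilon)^{1/3}\ln^4(2n/\epsilon)\big)$ solves, with an absolute constant.*

*Proof.* Apply (8) and Theorem 3.4. Sum the bounds of Lemma 6.1, which grow geometrically, and use $2^k\le80/\epsilon$. ∎

We close with the consequence for $\ell_\infty$ regression mentioned in Section 1.

**Corollary 6.3** *Let $C$ have $n$ rows and full column rank, and suppose that $\|Cz^*-c\|_\infty\le1$ for some $z^*$. For $\epsilon\in(0,1]$, a vector $z$ with $\|Cz-c\|_\infty\le1+\epsilon$ can be found by solving $O((n/\epsilon)^{1/3}\ln^4(2n/\epsilon))$ systems with matrices $C^TDC$, where $D$ is positive diagonal.*

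*Proof.* Run Variant B with $q=0$ and

$$\mathcal A=\big\{\tfrac12(e+Cz-c,\ e-Cz+c)\ \big|\ z\text{ arbitrary}\big\},$$

taking $\mathcal L$ to be the subspace parallel to $\mathcal A$. The point $w^*$ defined by $z^*$ lies in $[0,1]^m$, and (5) holds with $w^\sharp=0$. Beyond these facts, Lemmas 3.1–3.3, 5.1, and 6.1 use only that $q$ is a quadratic that is convex on $\mathcal A$, vanishes at $w^*$, and has Euclidean Hessian at most $I$. They therefore remain valid, and each solve now has a matrix $C^TDC$.

Take $k=\lceil\log_2(4/\epsilon)\rceil$. Since $s^k>0$, the point $\bar w\in\mathcal A$ in (15) satisfies $\bar w\ge-2\nu_ke$. The corresponding $z$ has $\|Cz-c\|_\infty\le1+4\nu_k\le1+\epsilon$. The count of solves is as in Theorem 6.2. ∎
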